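\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{\LARGE\bf The Exact High-Dimensional Black-Box Complexity of\\ Distributed Composite Optimization on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a network can minimize a sum of private convex functions in a given number of communication rounds. Each node may hold a smooth function and a Lipschitz one, with constants of its own, and a known strongly convex quadratic may be added. The network may be directed and time-varying, its schedule is known, and the error is measured against the best point of a given ball. We prove that the minimax error over all randomized black-box protocols, in the limit of high dimension, \emph{equals} the value of an explicit semidefinite program. Dual points of the program are the coefficients of a Causal Method of Multipliers (CMM), which approaches this value with one local subproblem per node and stage, using messages of unrestricted size. Primal points are worst-case problems. For Lipschitz problems on a complete network, with a separate output node and no dominant Lipschitz constant, the value is $R\sum_iG_i/(2T+1)$. On every static undirected graph and without the quadratic, the coefficient of $1/T$ is a transport cost, up to a factor $O(\sqrt{\log N})$. For Lipschitz problems, a reweighted Approximate Method of Multipliers is optimal up to that factor.
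\end{abstract}

\section{Introduction}\label{sec:intro}

We study the convex composite problem
\begin{equation}\label{eq:prob}
\underset{x\in\R^d}{\operatorname{minimize}}\quad F(x):=\sum_{i\in\V}\bigl(f_i(x)+h_i(x)\bigr)+\frac{\mu}{2}\|x\|^2,
\end{equation}
in which node $i$ of a network privately holds an $M_i$-smooth function $f_i$ and a $G_i$-Lipschitz function $h_i$, and $\mu\ge0$ is known. The last term collects any known strong convexity of the local functions. Private constraints can be handled by exact penalties (Remark~\ref{rem:constraints}).

Wu and Lu \cite{WuLu} showed that more than ten distributed algorithms for this problem are instances of one Approximate Method of Multipliers (AMM). They proved an $O(1/k)$ rate for AMM and bounded its dependence on the graph by a spectral gap. Their framework leaves the surrogate function and two weight matrices to the designer, which raises two questions. What is the best design for a given network? Could an algorithm that is not a method of multipliers do better?

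Existing complexity results answer these questions only in part. Lower bounds on communication go back to \cite{Arjevani15}. Optimal orders in terms of the diameter or the spectral gap are known for static networks \cite{Scaman17,Scaman18,Lan20}, for time-varying networks \cite{Kovalev21,Kovalev24}, and, up to logarithms, for stochastic problems \cite{Kluger26}. The spectral lower bounds are proved on specially chosen graphs, and can be far from the truth on a given one. Arbitrary communication patterns are treated in \cite{Woodworth18,Tyurin24}, with bounds that match at best up to constant factors.

Exact answers are known for several centralized problems. The performance estimation approach \cite{Drori14} led to the optimized gradient method \cite{Kim16}, to a lower bound that matches it exactly \cite{Drori17}, and to exact results for strongly convex and proximal problems \cite{Drori22,Jang23}. On networks, semidefinite programming has been used to analyze given algorithms \cite{Colla23} and to design splittings within a prescribed family \cite{Bassett24}. To our knowledge, no exactly matching lower bound has been available for general networks.

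This paper gives the exact answer for every network with a known schedule and for all constants $M_i$, $G_i$, $\mu$. We write down a semidefinite program with value $\Theta$, whose constraints record which computations can influence which others. The error is measured against the best point in a ball of radius $R$. The results are as follows.

i) For every $\epsilon>0$, a method of multipliers with fixed scalar coefficients has error at most $\Theta+\epsilon$ in every dimension (Theorem~\ref{thm:upper}). Its multipliers may depend on all iterates that have reached the node, so its messages can contain many vectors.

ii) In high dimension, no black-box protocol guarantees an error below $\Theta-\epsilon$ (Theorem~\ref{thm:lower}). The protocol may be randomized, send arbitrary messages, and solve exponentially many local subproblems.

iii) We compute $\Theta$ in closed form for balanced Lipschitz problems on complete networks (Theorem~\ref{thm:complete}). For $\mu=0$ we estimate it on every static undirected graph (Theorem~\ref{thm:graph}). It follows that for Lipschitz problems and horizons of at least four diameters, AMM with suitable edge weights is optimal up to $O(\sqrt{\log N})$ on each such graph (Proposition~\ref{prop:AMM}).

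Several ingredients come from earlier work. Reading an algorithm off the multipliers of orthogonality constraints is an idea of Drori and Taylor \cite{Drori20}. Our hard functions are related to those in \cite{Nemirovski83,Drori17,Drori22}, and we hide them by a random rotation as in \cite{Woodworth16}. The new observation is that, when local subproblems may be solved exactly, the orthogonality constraints force the successive subgradients of each function to be projections of a single vector. As a result, every feasible point of the design problem's dual is a hard instance, whatever the network.

Section~\ref{sec:CMM} introduces the model, the program and the method, and Section~\ref{sec:existing} relates them to known algorithms. Section~\ref{sec:analysis} contains the two main theorems, Section~\ref{sec:explicit} derives explicit rates, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation and Definition}: Norms are Euclidean, and $\|x\|_A^2=x^TAx$. A function is $M$-smooth if its gradient is $M$-Lipschitz. For a proper closed convex $p$, we denote its conjugate by $p^*$ and its subdifferential by $\partial p$. Its \emph{$\sigma$-envelope} is $x\mapsto\min_\xi\{p(\xi)+\|x-\xi\|^2/(2\sigma)\}$, and the minimizer is $\prox_{\sigma p}(x)$. For $\sigma=0$, these mean $p$ and $x$. We use the following standard facts \cite{Bauschke17}. For $\sigma>0$, the $\sigma$-envelopes are exactly the convex $(1/\sigma)$-smooth functions. If $\phi$ is the $\sigma$-envelope of $p$, then $\phi^*=p^*+\frac\sigma2\|\cdot\|^2$, and $g\in\partial p(\xi)$ if and only if $g\in\partial\phi(\xi+\sigma g)$. In that case, $\phi(\xi+\sigma g)=p(\xi)+\frac\sigma2\|g\|^2$.

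\section{Causal Method of Multipliers and Its Design}\label{sec:CMM}

\subsection{Networks and Protocols}

The $N$ nodes in $\V$ communicate in rounds $t=1,\dots,T$. In round $t$, messages travel along a set $\mathcal{E}_t$ of directed edges. \emph{Stage} $t\in\{0,\dots,T\}$ is the local computation performed after $t$ rounds. We write $(k,s)\preceq(i,t)$ if information can pass from node $k$ at stage $s$ to node $i$ at stage $t$. That is, $s\le t$ and there are nodes $k=k_s,\dots,k_t=i$ such that $k_{r-1}=k_r$ or $(k_{r-1},k_r)\in\mathcal{E}_r$ for $s<r\le t$.

At stage $T$, a designated node $u$ returns a point $\hat x$. Given $R>0$, its error is
\begin{equation}\label{eq:err}
\err(\hat x):=F(\hat x)-\min_{\|z\|\le R}F(z).
\end{equation}
This is the usual objective error whenever \eqref{eq:prob} has a solution of norm at most $R$.

Either function of a node may be absent. We list the functions that are present as \emph{components} $\phi_j$, $j\in\J$, and let $o(j)$ be the node that owns $\phi_j$. If $\phi_j=f_i$, we put $j\in\J_f$ and $\sigma_j=1/M_i$. If $\phi_j=h_i$, we put $j\in\J_h$ and $\sigma_j=0$.

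\begin{assumption}\label{asm}
Each $f_i$ that is present is convex and $M_i$-smooth, and each $h_i$ that is present is convex and $G_i$-Lipschitz, with $M_i,G_i\in(0,\infty)$. At least two nodes own a component, and $(o(j),0)\preceq(u,T)$ for all $j\in\J$. The schedule $(\mathcal{E}_t)$ and the constants $M_i,G_i,\mu,R,T$ are known to all nodes.
\end{assumption}

Nodes access their functions through a broad class of queries.

\begin{definition}\label{def:protocol}
A \emph{local query} at node $i$ is a rule that assigns to the components of $i$ an answer and one point $x_j$ per component. The answer must stay the same when each $\phi_j$ is replaced by a function of the same class that agrees with it near $x_j$. A \emph{protocol} is any measurable, possibly randomized procedure in which nodes make adaptive local queries during the stages and send arbitrary messages during the rounds.
\end{definition}

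Evaluating a value, a subdifferential or a Hessian is a local query. So is evaluating a proximal map, or minimizing $f_i+h_i$ plus any strongly convex function. The iterates need not lie in any span.

\subsection{A Semidefinite Program}

A \emph{step} is a pair $a=(j,t)$ with $j\in\J$ and $0\le t\le T$. In the relation $\preceq$, a step $(j,t)$ stands for $(o(j),t)$. The steps of one node at one stage form a \emph{block}. They precede one another and themselves.

The variables of the program are vectors in an arbitrary Euclidean space. There is a vector $g_a$ for each step, two vectors $\hat g_j$ and $w_j$ for each component, and two more vectors $y$ and $z$. We write $g_{j,T+1}:=\hat g_j$. One may think of $g_a$ as the subgradient found at step $a$, of $y$ as the output, and of $\hat g_j$ and $w_j$ as subgradients at the output and at $z$. Let
\[
S:=\sum_{j\in\J}\frac{\sigma_j}{2}\bigl(\|\hat g_j\|^2+\|w_j\|^2\bigr)+\frac\mu2\bigl(\|y\|^2+\|z\|^2\bigr).
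\]
We define $\Theta$ as the supremum of
\begin{equation}\label{eq:obj}
\vartheta:=\sum_{j\in\J}\ \min_{0\le t\le T+1}\ip{g_{j,t}}{\sigma_jw_j-z}-S
\end{equation}
subject to
\begin{align}
&\ip{\hat g_j-g_a}{g_b}=0&&\text{for all steps }b\preceq a=(j,t),\label{eq:c1}\\
&\ip{\textstyle\sum_j\hat g_j+\mu y}{g_b}=0&&\text{for all steps }b\preceq(u,T),\label{eq:c2}\\
&\|z\|\le R,\ \ \|\hat g_j\|\le G_{o(j)}&&\text{for all }j\in\J_h.\label{eq:c3}
\end{align}
In terms of the Gram matrix of the vectors, this is a semidefinite program of order $|\J|(T+3)+2$. It does not involve $d$.

For a feasible point, let $H_{i,t}:=\operatorname{span}\{g_b:b\preceq(i,t)\}$, and let $P_{i,t}$ be the orthogonal projector onto $H_{i,t}$. Constraint \eqref{eq:c1} says precisely that
\begin{equation}\label{eq:proj}
g_{j,t}=P_{o(j),t}\,\hat g_j,\qquad0\le t\le T.
\end{equation}

\subsection{Causal Method of Multipliers}

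Introduce a multiplier $K_{ab}$ for each constraint \eqref{eq:c1}, and a multiplier $\beta_b$ for each constraint \eqref{eq:c2}. All other entries of the matrix $K$ and the vector $\beta$ are zero. For each $j$, let $(\lambda_{j,t})_{t=0}^{T+1}$ be a probability vector. Define the quadratic forms
\begin{align*}
Q_0&:=\sum_{a=(j,t)}\sum_bK_{ab}\ip{\hat g_j-g_a}{g_b}+\sum_b\beta_b\ip{\textstyle\sum_j\hat g_j+\mu y}{g_b},\\
Q&:=\sum_{j\in\J}\sum_{t=0}^{T+1}\lambda_{j,t}\ip{g_{j,t}}{\sigma_jw_j-z}-S+Q_0.
\end{align*}

\begin{definition}\label{def:cert}
A \emph{certificate} consists of $(\lambda,K,\beta)$ and numbers $\alpha_0,\alpha_j\ge0$ such that, for all values of the vectors,
\begin{equation}\label{eq:LMI}
Q\le\alpha_0\|z\|^2+\sum_{j\in\J_h}\alpha_j\|\hat g_j\|^2.
\end{equation}
Its \emph{cost} is $\alpha_0R^2+\sum_{j\in\J_h}\alpha_jG_{o(j)}^2$. It is \emph{regular} if every diagonal block of $K+K^T$ is positive definite.
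\end{definition}

Condition \eqref{eq:LMI} is a linear matrix inequality in $(\lambda,K,\beta,\alpha)$. Write each $\phi_j$ as the $\sigma_j$-envelope of a function $p_j$. A regular certificate defines the recursion
\begin{equation}\label{eq:CMM}
0\in\lambda_a\,\partial p_j^*(g_a)+\sum_{b\preceq a}K_{ab}\,g_b,\qquad a=(j,t),
\end{equation}
where the first term is $\{0\}$ if $\lambda_a=0$. We call the resulting Algorithm~\ref{alg} the \emph{Causal Method of Multipliers} (CMM).

\begin{algorithm}\caption{CMM}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} The nodes fix a regular certificate.
\FOR{$t=0,\dots,T$}
\STATE Each node $i$ solves \eqref{eq:CMM} for its vectors $g_{j,t}$, $o(j)=i$.
\STATE If $t<T$, each node forwards the vectors $g_b$ that it knows along $\mathcal{E}_{t+1}$.
\ENDFOR
\STATE Node $u$ returns $\hat x=\sum_b\beta_bg_b$.
\end{algorithmic}
\end{algorithm}

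Within a block, \eqref{eq:CMM} asks for a zero of the sum of a maximal monotone operator and a strongly monotone affine map. It therefore has exactly one solution. If $\lambda_a>0$, set
\begin{equation}\label{eq:xi}
\xi_a:=-\frac1{\lambda_a}\sum_bK_{ab}g_b,\qquad x_a:=\xi_a+\sigma_jg_a.
\end{equation}
Then \eqref{eq:CMM} means $g_a\in\partial p_j(\xi_a)$, or equivalently $g_a\in\partial\phi_j(x_a)$. This condition involves $\phi_j$ only near $x_a$. By uniqueness, Line~3 is a single local query.

\section{Existing Algorithms as Specializations}\label{sec:existing}

Suppose that node $i$ owns only $h_i$, and that $\lambda_a>0$. Then \eqref{eq:CMM} reads
\[
x_a=\arg\min_x\ h_i(x)+\frac{\lambda_a}{2K_{aa}}\|x\|^2+\ip{q_a}{x},
\]
with $q_a=\sum_{b\ne a}K_{ab}g_b/K_{aa}$. If all steps are of this kind, induction shows that the multiplier $q_a$ is a linear combination of earlier primal iterates. The distributed AMM of \cite{WuLu} with scalar quadratic kernels has the same local update. There, $q_a$ combines the latest iterates of the node and its neighbors with their running sums. CMM permits any combination that the network can deliver in time.

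Explicit gradient steps are included as well. Take $j\in\J_f$ and $K_{aa}=\lambda_a\sigma_j>0$, and let the other entry of row $a$ in the block vanish. Then $x_a$ depends only on earlier stages, and $g_a=\nabla\phi_j(x_a)$. Hence PG-EXTRA \cite{Shi15} and the other first-order specializations of the distributed AMM with scalar step-sizes, started at zero, are recursions of the form \eqref{eq:CMM}. Versions of AMM that use Hessians or nonquadratic surrogates need not have this form. They are still protocols, provided that the surrogates are built from local queries, so Theorem~\ref{thm:lower} below applies to them.

\section{Convergence Analysis and Optimality}\label{sec:analysis}

\subsection{Error of CMM}

The first lemma turns a certificate into a guarantee.

\begin{lemma}\label{lem:cert}
Suppose Assumption~\ref{asm} holds. For every regular certificate, the error of CMM is at most the cost of the certificate.
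\end{lemma}
\begin{proof}
See Appendix~\ref{app:cert}.
\end{proof}

The feasible set of \eqref{eq:obj}--\eqref{eq:c3} can be unbounded, and \eqref{eq:LMI} need not be strictly feasible. Nevertheless, causality rules out a duality gap.

\begin{lemma}\label{lem:dual}
Suppose Assumption~\ref{asm} holds. Then $0\le\Theta<\infty$, and the least cost of a certificate is $\Theta$. For every $\epsilon>0$, some regular certificate has cost at most $\Theta+\epsilon$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{asm} holds, and let $\epsilon>0$. There are coefficients, independent of $d$ and of the functions, with which CMM satisfies $\err(\hat x)\le\Theta+\epsilon$ on every instance.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:cert} and~\ref{lem:dual}.
\end{proof}

\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:lower}
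Fix a network and constants as in Assumption~\ref{asm}, and let $\epsilon>0$. There is $c>0$ such that the following holds for all sufficiently large $d$. For every protocol that makes at most $e^{cd}$ local queries, there is an instance satisfying Assumption~\ref{asm} on which
\[
\err(\hat x)\ge\Theta-\epsilon
\]
with probability at least $1-e^{-cd}$. If $\mu=0$ and $\J_f=\emptyset$, the instance can be chosen so that $F$ has a global minimizer of norm at most $R$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Thus $\Theta$ is the exact dimension-free minimax error. Randomization, adaptive step-sizes, second-order information and additional local work do not improve on fixed scalar coefficients with one subproblem per stage. Moreover, the search for the best protocol is a convex problem of polynomial size.

\begin{rem}\label{rem:constraints}
Theorem~\ref{thm:upper} extends to proper closed convex $h_i$, such as indicator functions. Suppose that a solution $x^\star$ has $\|x^\star\|\le R$, and that its optimality condition holds with $s_i\in\partial h_i(x^\star)$ and $\|s_i\|\le G_i/2$. Run CMM on the $G_i$-Lipschitz functions $x\mapsto\min_\xi\{h_i(\xi)+G_i\|x-\xi\|\}$, which do not exceed $h_i$. Let $x_i$ attain this minimum at $\hat x$, and put
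\[
E:=\sum_i\bigl(f_i(\hat x)+h_i(x_i)\bigr)+\frac\mu2\|\hat x\|^2-F(x^\star).
\]
With $C:=\sum_iG_i\|x_i-\hat x\|$, Theorem~\ref{thm:upper} gives $E+C\le\Theta+\epsilon$. Convexity gives $E\ge\sum_i\ip{s_i}{x_i-\hat x}\ge-C/2$. Hence the objective error satisfies $|E|\le\Theta+\epsilon$, and the consensus error satisfies $C\le2(\Theta+\epsilon)$.
\end{rem}

\section{Explicit Rates}\label{sec:explicit}

Throughout this section, $\mu=0$.

\subsection{Complete Networks}

For Lipschitz problems with all-to-all communication, the optimal order $1/T$ is known \cite{Arjevani15,Scaman18}. We now find the exact value.

\begin{theorem}\label{thm:complete}
Let $T\ge1$, and let all pairs of nodes communicate in every round. Suppose that $u$ owns no component, that every other node $i$ owns only $h_i$, and that $\max_iG_i\le\frac12\sum_iG_i$. Then
\[
\Theta=\frac{R\sum_iG_i}{2T+1}.
\]
The following method has error at most $\Theta$. Let a bar denote the mean with weights $G_i/\sum_kG_k$. Start from $s_i^0=0$, and for $t=0,\dots,T-1$ set
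\[
x_i^t=\prox_{(R/G_i)h_i}(s_i^t),\quad r_i^t=2x_i^t-s_i^t,\quad s_i^{t+1}=2\bar r^t-r_i^t.
\]
Return $\hat x=\frac{2}{2T+1}\sum_{t=0}^{T-1}\bar r^t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:complete}.
\end{proof}

The iteration is the Peaceman--Rachford splitting \cite{Lions79} of the consensus problem. With this step-size and output, it is therefore exactly minimax optimal.

\subsection{Static Undirected Graphs}

Let every round use the same connected undirected graph, with distance $\dist$ and diameter $D$. Put
\[
\omega_i(r):=G_ir+\tfrac12M_ir^2,
\]
where the constant of an absent component is $0$. Call a map $\chi:\V\to\R^m$ \emph{short} if $\|\chi_i-\chi_k\|\le1$ on every edge. Define
\[
W_m:=\max_{\chi\text{ short}}\ \min_{c\in\R^m}\sum_iG_i\|\chi_i-c\|,\qquad W:=W_N.
\]
By convex duality, $W_m$ is the largest cost of transporting supplies $q_i\in\R^m$ with $\sum_iq_i=0$ and $\|q_i\|\le G_i$. Here each edge is charged the norm of its flow.

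\begin{theorem}\label{thm:graph}
Suppose Assumption~\ref{asm} holds and $T>2D$. For every short $\chi:\V\to\mathbb{Z}$ and every node $v$,
\begin{align}
\Theta&\ge\min_{c\in\R}\sum_i\omega_i\Bigl(\frac{R\,|\chi_i-c|}{T+3D+1}\Bigr),\label{eq:glow}\\
\Theta&\le\sum_i\omega_i\Bigl(\frac{4R\dist(i,v)}{T-2D}\Bigr).\label{eq:gup}
\end{align}
Moreover, $W_1\le W\le6\sqrt{\ln N}\,W_1$ and
\begin{equation}\label{eq:gW}
\frac{RW_1}{T+3D+1}\le\Theta\le\frac{2RW}{T-2D}+\frac{8D^2R^2\sum_iM_i}{(T-2D)^2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

\begin{example}
\rm On a path, take $\chi_i=i$, and let $v$ be the node nearest to the optimal $c$ in \eqref{eq:glow}. Then $\dist(i,v)\le2|\chi_i-c|$. For $T\ge4D$ and arbitrary constants, $\Theta$ is thus within an absolute factor of
\[
\min_v\sum_i\Bigl(\frac{G_iR\dist(i,v)}{T}+\frac{M_iR^2\dist(i,v)^2}{T^2}\Bigr).
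\]
Applying \eqref{eq:glow} to each coordinate gives the same conclusion on grids, with a factor that depends only on the number of axes.
\end{example}

\begin{example}
\rm Attach a path of $m=\lfloor\sqrt N\rfloor$ nodes to a clique of $N-m$ nodes, with $G_i=G$ and no smooth components. For $T\ge4D$, \eqref{eq:gup} gives $\Theta=O(NGR/T)$. On the other hand, $D\ge m$. Every weighted Laplacian has $\lambda_{\max}/\lambda_2=\Omega(m^2)$, as one sees by testing it with the distance to the clique. So the familiar bounds $NGRD/T$ and $NGR\sqrt{\lambda_{\max}/\lambda_2}/T$ both overestimate the minimax error by a factor $\Omega(\sqrt N)$.
\end{example}

Finally, for Lipschitz problems the long messages of CMM can be avoided at a small price. The edge weights below come from a duality similar to that between fastest mixing and maximum variance unfolding \cite{Sun06}.

\begin{proposition}\label{prop:AMM}
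Suppose that Assumption~\ref{asm} holds, every node owns only $h_i$, and $T\ge4D$. There are edge weights for which AMM, followed by one weighted average, sends one vector per directed edge and round and satisfies
\[
\err(\hat x)\le\frac{4RW}{T-D}\le64\sqrt{\ln N}\,\Theta.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:AMM}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On every network with a known schedule, the dimension-free black-box minimax value of the error \eqref{eq:err} is given by a semidefinite program, and a method of multipliers with memory approaches it. Three questions remain open. The first is the exact value when the bandwidth is limited or the schedule is unknown. The second concerns smooth or strongly convex problems: we have not determined how much the value drops if a global minimizer is promised to lie in the ball. The third is whether the factor $\sqrt{\log N}$ in Proposition~\ref{prop:AMM} can be removed.

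\appendix

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

Let $g_a$ and $\hat x$ be generated by CMM, and let $\|z\|\le R$. Choose $\hat g_j\in\partial\phi_j(\hat x)$ and $w_j\in\partial\phi_j(z)$, and put $y=\hat x$ and $z_j=z-\sigma_jw_j$. Then
\begin{align*}
\phi_j(\hat x)&=\ip{\hat g_j}{\hat x}-p_j^*(\hat g_j)-\tfrac{\sigma_j}2\|\hat g_j\|^2,\\
\phi_j(z)&=p_j(z_j)+\tfrac{\sigma_j}2\|w_j\|^2.
\end{align*}
For a step $a=(j,t)$ with $\lambda_a>0$, the Fenchel--Young inequality and $g_a\in\partial p_j(\xi_a)$ give
\begin{align*}
-p_j^*(\hat g_j)-p_j(z_j)&\le p_j(\xi_a)-p_j(z_j)-\ip{\hat g_j}{\xi_a}\\
&\le-\ip{g_a}{z_j}-\ip{\hat g_j-g_a}{\xi_a}.
\end{align*}
Also, $-p_j^*(\hat g_j)-p_j(z_j)\le-\ip{g_{j,T+1}}{z_j}$. Average these inequalities with the weights $\lambda_{j,t}$. Use \eqref{eq:xi} when $\lambda_a>0$, and use $\sum_bK_{ab}g_b=0$ when $\lambda_a=0$. We obtain
\begin{align*}
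&\phi_j(\hat x)-\phi_j(z)\le\ip{\hat g_j}{\hat x}-\tfrac{\sigma_j}2\bigl(\|\hat g_j\|^2+\|w_j\|^2\bigr)\\
&\qquad-\sum_{t=0}^{T+1}\lambda_{j,t}\ip{g_{j,t}}{z_j}+\sum_{t=0}^T\sum_bK_{(j,t),b}\ip{\hat g_j-g_{j,t}}{g_b}.
\end{align*}
Sum over $j$, and add the identity
\[
\tfrac\mu2\|\hat x\|^2-\tfrac\mu2\|z\|^2=\ip{\mu y}{\hat x}-\tfrac\mu2\bigl(\|y\|^2+\|z\|^2\bigr).
\]
Since $\hat x=\sum_b\beta_bg_b$, the result is $F(\hat x)-F(z)\le Q$. The claim follows from \eqref{eq:LMI}, because $\|\hat g_j\|\le G_{o(j)}$ for $j\in\J_h$.

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

The zero vectors are feasible, so $\Theta\ge0$. At a feasible point, $Q_0=0$ and $\vartheta\le Q$. Hence every certificate costs at least $\Theta$.

\emph{Step 1: A regular certificate exists.} Entries not mentioned here are zero. For $j\in\J_h$, take $\lambda_{j,T+1}=1$ and $K_{aa}=1$ for all steps $a=(j,t)$. We use $\ip{v}{v'}\le\frac14\|v+v'\|^2$. Apart from the $\beta$-terms, component $j$ contributes to $Q$ at most
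\[
-\ip{\hat g_j}{z}+\tfrac{T+1}4\|\hat g_j\|^2.
\]
For $j\in\J_f$, take $\lambda_{j,0}=1$, $K_{(j,0),(j,0)}=\sigma_j$, and
\[
K_{(j,t),(j,t)}=-K_{(j,t),(j,0)}=\frac{\sigma_j}{T+1},\qquad1\le t\le T.
\]
Let $\delta_j=\hat g_j-g_{j,0}$. After maximizing over $w_j$, the contribution of $j$ is at most
\[
-\ip{g_{j,0}}{z}-\tfrac{\sigma_j}2\|\delta_j\|^2+\tfrac{\sigma_jT}{4(T+1)}\|\delta_j\|^2\le-\ip{g_{j,0}}{z}-\tfrac{\sigma_j}4\|\delta_j\|^2.
\]
Finally, take $\beta_{j,0}=-\tau$ for $j\in\J_f$, which Assumption~\ref{asm} allows. With $s=\sum_{j\in\J_f}g_{j,0}$, the $\beta$-terms equal
\[
-\tau\|s\|^2-\tau\Bigl\langle\sum_{j\in\J_f}\delta_j+\sum_{j\in\J_h}\hat g_j+\mu y,\ s\Bigr\rangle.
\]
Maximize the resulting bound on $Q$ over the $\delta_j$ and $y$. The coefficient of $\|s\|^2$ becomes $-\tau+\tau^2(\sum_{j\in\J_f}\sigma_j^{-1}+\mu/2)$, which is negative for small $\tau>0$. Maximizing over $s$ then leaves a quadratic form in $z$ and $(\hat g_j)_{j\in\J_h}$. So \eqref{eq:LMI} holds for large $\alpha$. The diagonal blocks of $K$ are diagonal matrices with positive entries, so this certificate is regular. In particular, $\Theta<\infty$.

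\emph{Step 2: If $Q_0\le0$ for all vectors, then $K=0$ and $\beta=0$.} The form $Q_0$ is affine in each $\hat g_j$, so the coefficient of $\hat g_j$ must vanish:
\begin{equation}\label{eq:col}
\sum_{t=0}^TK_{(j,t),b}=-\beta_b\qquad\text{for all }j\text{ and }b.
\end{equation}
Setting $y$ and all $\hat g_j$ to zero shows that $K+K^T$ is positive semidefinite. So if a diagonal block of $K$ is zero, the corresponding rows of $K+K^T$ vanish. For $a$ and $b$ in different blocks, at most one of $K_{ab}$ and $K_{ba}$ can be nonzero. Hence the corresponding rows and columns of $K$ vanish too.

Suppose $K\ne0$. Choose a nonzero diagonal block $(i,t)$ with $t$ maximal, and let $b$ be a step in it. The rows of later stages vanish, so by causality column $b$ is supported in this block. Apply \eqref{eq:col} to a component owned by another node, which gives $\beta_b=0$. Then apply it to each component $j$ of node $i$, which gives $K_{(j,t),b}=0$. Thus the block is zero, a contradiction. So $K=0$, and \eqref{eq:col} gives $\beta=0$.

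\emph{Step 3: There is no gap.} Let $X$ be the Gram matrix of the vectors, and let $\mathcal{L}(X)$ list the left-hand sides of \eqref{eq:c1} and \eqref{eq:c2}. The image of the positive semidefinite cone under $\mathcal{L}$ is a convex cone. By Step~2, it lies in no half-space through the origin, so it is the whole space.

Let $V(e,\rho)$ be the supremum of $\vartheta$ subject to $\mathcal{L}(X)=e$, $\|z\|^2\le\rho_0$, and $\|\hat g_j\|^2\le\rho_j$ for $j\in\J_h$. This function is concave. It has the finite value $\Theta$ at $e=0$, $\rho_0=R^2$, $\rho_j=G_{o(j)}^2$. The constraints remain feasible near that point: use small nonnegative combinations of preimages of the signed unit vectors. Hence $V$ has a supergradient there \cite[Theorems~7.2 and~23.4]{Rockafellar70}. Its entries give $K$, $\beta$ and $\alpha\ge0$ such that, for all Gram matrices,
\begin{align*}
&\vartheta+Q_0-\alpha_0\|z\|^2-\sum_{j\in\J_h}\alpha_j\|\hat g_j\|^2\\
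&\qquad\le\Theta-\alpha_0R^2-\sum_{j\in\J_h}\alpha_jG_{o(j)}^2.
\end{align*}
The left-hand side is positively homogeneous in $X$. So it is nonpositive, and the right-hand side is nonnegative. Now $\vartheta+Q_0=\min_\lambda Q$. Apply the minimax theorem to the product of simplices and the set of Gram matrices of trace one. It yields a single $\lambda$ for which \eqref{eq:LMI} holds. This certificate costs at most $\Theta$.

\emph{Step 4: Regularity.} Set all vectors other than the $g_a$ to zero in \eqref{eq:LMI}. This shows that $K+K^T$ is positive semidefinite for every certificate. Certificates form a convex set, on which the cost is linear. Mixing the certificate of Step~3 with a small positive weight on that of Step~1 gives a regular certificate of cost at most $\Theta+\epsilon$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Step 1: The instance.} Take a feasible point in some $\R^m$ with $\vartheta>\Theta-\epsilon/2$. After shrinking all vectors slightly, we may assume $\|\hat g_j\|<G_{o(j)}$ for $j\in\J_h$. Put $L_j=G_{o(j)}$ for $j\in\J_h$, and $L_j=\|\hat g_j\|+1$ for $j\in\J_f$. By \eqref{eq:proj}, $\|g_{j,t}\|\le\|\hat g_j\|<L_j$.

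Let $z_j=z-\sigma_jw_j$ and $C=2\max_jL_j\|z_j\|$. Choose $B>0$ such that, for all $j$,
\begin{equation}\label{eq:B}
(L_j-\|\hat g_j\|)B>C,\qquad L_jB\ge C+\tfrac12\sigma_jL_j^2.
\end{equation}
Choose $\eta>0$ with $\eta(1+|\J|(T+1))\le\epsilon/2$. None of these numbers depends on $d$.

Let $U:\R^m\to\R^d$ be a uniformly random linear isometry. For $0\le t\le T+1$, define
\[
p_{j,t}(x):=\max\Bigl\{L_j\|x\|-C,\ \max_{0\le s\le t}\bigl(\ip{Ug_{j,s}}{x}-\eta s\bigr)\Bigr\},
\]
and let $\phi_{j,t}$ be its $\sigma_j$-envelope. Each $\phi_{j,t}$ belongs to the class of component $j$. The instance is $\phi_j:=\phi_{j,T+1}$.

By the choice of $C$, we have $L_j\|z_j\|-C\le-L_j\|z_j\|\le\ip{g_{j,0}}{z_j}$. Therefore
\[
\phi_j(Uz)\le p_{j,T+1}(Uz_j)+\tfrac{\sigma_j}2\|w_j\|^2\le\max_t\ip{g_{j,t}}{z_j}+\tfrac{\sigma_j}2\|w_j\|^2.
\]
Summing over $j$ and comparing with \eqref{eq:obj} gives
\begin{equation}\label{eq:Fz}
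F(Uz)\le-\vartheta-\hat S,\quad\hat S:=\sum_j\frac{\sigma_j}2\|\hat g_j\|^2+\frac\mu2\|y\|^2.
\end{equation}

\emph{Step 2: An auxiliary run.} Run the protocol with the same coins, but answer each query of stage $t$ using the functions $\phi_{j,t}$. We impose the limit of $e^{cd}$ queries on each node in this run. By induction on $t$, everything that node $i$ knows at stage $t$ is determined by the coins and the restriction of $U$ to $H_{i,t}$. The same holds for the points $x_j$ of its queries, and for the points $\xi_j=\prox_{\sigma_jp_{j,t}}(x_j)$.

Condition on the coins and on this restriction. For a vector $v\perp H_{i,t}$, the image $Uv$ is then uniform on a sphere of radius $\|v\|$ in a subspace of dimension at least $d-m$. Let $\xi$ be determined by the conditioning, with $\|\xi\|\le B$. For $v\ne0$, the bound on spherical caps \cite[Lemma~2.2]{Ball97} gives
\begin{equation}\label{eq:cap}
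\Pr\bigl(|\ip{Uv}{\xi}|\ge\eta\bigr)\le2\exp\Bigl(-\frac{(d-m)\eta^2}{2B^2\|v\|^2}\Bigr).
\end{equation}
We use \eqref{eq:cap} in two cases.
\begin{itemize}
\item For each query of node $i$ at stage $t$, take $\xi=\xi_j$ if $\|\xi_j\|\le B$, and $v=g_{j,s}-g_{j,t}$ for each $s>t$. Here $v\perp H_{i,t}$ by \eqref{eq:proj}.
\item For the output, take $\xi=\hat x$ if $\|\hat x\|\le B$, and $v=\sum_j\hat g_j+\mu y$. Here $v\perp H_{u,T}$ by \eqref{eq:c2}.
\end{itemize}
There are at most $2N(T+1)e^{cd}+1$ such inner products. For small $c$ and large $d$, a union bound shows that all of them are smaller than $\eta$ in absolute value, with probability at least $1-e^{-cd}$. Assume from now on that this event occurs.

\emph{Step 3: The two runs coincide.} Consider a query of stage $t$ in the auxiliary run, and let $s>t$. If $\|\xi_j\|\le B$, the affine piece with index $s$ is strictly below the piece with index $t$ at $\xi_j$. If $\|\xi_j\|>B$, it is strictly below $L_j\|\xi_j\|-C$, by \eqref{eq:B}. In both cases, $p_{j,T+1}=p_{j,t}$ near $\xi_j$.

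For $x$ near $x_j$, the point $\prox_{\sigma_jp_{j,t}}(x)$ is near $\xi_j$. Using it in the definition of the envelope gives $\phi_j(x)\le\phi_{j,t}(x)$, and the reverse inequality always holds. So $\phi_j=\phi_{j,t}$ near $x_j$. By Definition~\ref{def:protocol}, the true instance gives the same answer. By induction over the queries, the true run equals the auxiliary run.

\emph{Step 4: The error.} Each $\phi_j$ is at least the envelope of any single piece of $p_{j,T+1}$. If $\|\hat x\|\le B$, the last affine pieces give
\begin{align*}
F(\hat x)&\ge\ip{U(\textstyle\sum_j\hat g_j+\mu y)}{\hat x}-\hat S-\eta|\J|(T+1)\\
&\ge-\hat S-\epsilon/2.
\end{align*}
If $\|\hat x\|>B$, then $\phi_j(\hat x)\ge L_jB-C-\sigma_jL_j^2/2\ge0$ for all $j$, and the same lower bound holds. With \eqref{eq:Fz}, we get $\err(\hat x)\ge\vartheta-\epsilon/2\ge\Theta-\epsilon$. The probability above is over both $U$ and the coins, so some fixed $U$ achieves it over the coins alone.

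Finally, let $\mu=0$ and $\J_f=\emptyset$. Add the constant piece $\max_s\ip{g_{j,s}}{z}$ to every $p_{j,t}$. Steps 1--4 remain valid, and $Uz$ now minimizes every $\phi_j$.

\subsection{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

\emph{Lower bound.} The $G_i$ satisfy the polygon inequality, so there are unit vectors $\nu_i\in\R^2$ with $\sum_iG_i\nu_i=0$. Let $e_1,\dots,e_{T+1}$ be orthonormal, and let $\kappa=(4T+2)^{-1/2}$. For $t<T$, put
\begin{align*}
g_{i,t}&=\kappa G_i\Bigl(e_{t+1},\ \bigl(2\textstyle\sum_{s\le t}e_s+e_{t+1}\bigr)\otimes\nu_i\Bigr),\\
g_{i,T}=\hat g_i&=\kappa G_i\Bigl(\sqrt2\,e_{T+1},\ 2\textstyle\sum_{s\le T}e_s\otimes\nu_i\Bigr),\\
z&=-2\kappa R\Bigl(\textstyle\sum_{s\le T}e_s+e_{T+1}/\sqrt2,\ 0\Bigr).
\end{align*}
Then $\|\hat g_i\|=G_i$ and $\|z\|=R$. For $t<T$, the vector $\hat g_i-g_{i,t}$ involves only $e_s$ with $s\ge t+1$. So it is orthogonal to $g_{k,r}$ for all $k$ and all $r<t$. Its inner product with $g_{i,t}$ is $\kappa^2G_i^2(-1+1)=0$. This proves \eqref{eq:c1}. The sum $\sum_i\hat g_i$ is a multiple of $(e_{T+1},0)$, and only stages $t<T$ reach $u$. This proves \eqref{eq:c2}. Finally, $\ip{g_{i,t}}{-z}=RG_i/(2T+1)$ for all $t$.

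\emph{Upper bound.} On tuples of vectors, use the inner product with weights $G_i/\sum_kG_k$, and identify a vector with the constant tuple. The vector $g_i^t=(s_i^t-x_i^t)/R$ is a subgradient of $h_i/G_i$ at $x_i^t$. Write a tuple of subgradients of the $h_i/G_i$ at $\hat x$ as $m+\delta$, where $m$ is constant and $\bar\delta=0$. Then $\|m\|^2+\|\delta\|^2\le1$.

Let $\|z\|\le R$ and $E=(F(\hat x)-F(z))/\sum_iG_i$. By convexity, $E\le\ip{m}{\hat x-z}$. For each $t<T$, we also have
\begin{align*}
E&\le\ip{m+\delta}{\hat x-x^t}+\ip{g^t}{x^t-z}\\
&=\ip{m}{\hat x-\bar x^t}+\ip{g^t-\delta}{x^t-z}.
\end{align*}
The map $r\mapsto2\bar r-r$ is an isometry, so
\begin{align*}
4R\ip{g^t-\delta}{x^t-z}&=\|s^t-z-R\delta\|^2-\|r^t-z+R\delta\|^2\\
&=\|s^t-z-R\delta\|^2-\|s^{t+1}-z-R\delta\|^2.
\end{align*}
Since $\bar r^t=\bar s^{t+1}$ and $2\bar x^t=\bar s^t+\bar s^{t+1}$, we have $(2T+1)\hat x=2\sum_{t<T}\bar x^t+\bar s^T$. Add the first bound on $E$ to twice the sum of the others. This gives
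\begin{align*}
(2T+1)E&\le\ip{m}{\bar s^T-z}+\frac{\|z\|^2+R^2\|\delta\|^2-\|\bar s^T-z\|^2}{2R}\\
&\le\frac{\|z\|^2+R^2(\|\delta\|^2+\|m\|^2)}{2R}\le R.
\end{align*}
The method is a protocol, and this bound holds in every dimension. Theorem~\ref{thm:lower} therefore gives $\Theta\le R\sum_iG_i/(2T+1)$.

\subsection{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

Here $(k,s)\preceq(i,t)$ if and only if $s+\dist(k,i)\le t$.

\emph{Lower bounds.} Shift $\chi$ so that $\chi_u=0$. Then $|\chi_i|\le D$. Let $n=T+3D+1$, and let $e_s^\pm$, $-D\le s\le T+2D$, be $2n$ orthonormal vectors. Take scalars $q_j$ with $\sum_jq_j=0$ and $|q_j|\le G_{o(j)}$ for $j\in\J_h$. With $i=o(j)$, set
\[
g_{j,t}=\frac{q_j}{\sqrt{2n}}\Bigl(\sum_{s\le t+\chi_i}e_s^+-\sum_{s\le t-\chi_i}e_s^-\Bigr),\qquad0\le t\le T.
\]
Define $\hat g_j$ by the same formula with $t=T+D$. Put $w_j=y=0$ and $z=-R(2n)^{-1/2}\sum_s(e_s^++e_s^-)$.

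If $(k,s)\preceq(i,t)$, then $s\pm\chi_k\le t\pm\chi_i$. So the two vectors in \eqref{eq:c1} have disjoint supports. The space $H_{u,T}$ involves only indices $s\le T$. On those coordinates $\sum_j\hat g_j$ vanishes, because $\sum_jq_j=0$. Also, $\|\hat g_j\|\le|q_j|$ and $\|z\|=R$. The point is therefore feasible, and
\[
\Theta\ge\sum_j\Bigl(\frac{Rq_j\chi_{o(j)}}n-\frac{\sigma_j}2q_j^2\Bigr).
\]
Let $c$ attain the minimum in \eqref{eq:glow}, and put $r_i=R(\chi_i-c)/n$. Choose $q_j=M_ir_i$ when $\phi_j=f_i$, and $q_j\in G_i\,\partial|\cdot|(r_i)$ when $\phi_j=h_i$. By the optimality of $c$, this can be done with $\sum_jq_j=0$. The last display then becomes \eqref{eq:glow}.

The function maximized in $W_1$ is convex in $\chi$. The polytope of short real maps with $\chi_u=0$ has integer vertices. So $W_1$ is attained by an integer map, which gives the first inequality of \eqref{eq:gW}.

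\emph{Upper bounds.} Fix a feasible point. Now let $n=T-2D$ and $\theta_m=2m/(n(n+1))$ for $1\le m\le n$. Put
\[
B_i=\sum_{m=1}^n\theta_mP_{i,D+m},\qquad\chi_i=B_iz\in H_{u,T}.
\]
Below, inequalities between symmetric operators are in the semidefinite order. For neighbors $i$ and $k$, we have $P_{i,t}\le P_{k,t+1}$. Hence
\[
B_i-B_k\le\sum_m\theta_m(P_{k,D+m+1}-P_{k,D+m})\le\frac2nI.
\]
By symmetry, $\|\chi_i-\chi_k\|\le2R/n$.

Let $\vartheta_j$ be the part of \eqref{eq:obj} that belongs to $j$, and let $i=o(j)$. By \eqref{eq:c2}, $\vartheta=\sum_j(\vartheta_j+\ip{\hat g_j}{c})$ for every $c\in H_{u,T}$. A minimum is at most an average, so \eqref{eq:proj} gives
\begin{equation}\label{eq:hterm}
\vartheta_j+\ip{\hat g_j}{c}\le\ip{\hat g_j}{c-\chi_i}\le G_i\|\chi_i-c\|,\qquad j\in\J_h.
\end{equation}

For $j\in\J_f$ and a node $v$, let $r=\dist(i,v)$ and $B=\sum_m\theta_mP_{i,D+m-r}$. Average over these stages, maximize over $w_j$, and use $B^2\le B$. This gives
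\[
\vartheta_j\le-\ip{\hat g_j}{Bz}-\tfrac{\sigma_j}2\|\hat g_j\|_{I-B}^2.
\]
The operator $P_{v,D+m}-P_{i,D+m-r}$ is a projector, and it is dominated by $\Pi_m:=P_{i,D+m+r}-P_{i,D+m-r}$. Therefore
\[
\ip{\hat g_j}{\chi_v-Bz}\le\sum_m\theta_m\|\Pi_m\hat g_j\|\,\|\Pi_mz\|.
\]
Each increment $P_{i,s}-P_{i,s-1}$ occurs in at most $2r$ of the $\Pi_m$. Thus $\sum_m\Pi_m\le2rI$. For an increment that occurs, let $l\le n$ be the largest index with $D+l-r<s$. On this increment, $\sum_m\theta_m^2\Pi_m$ is at most $2r\theta_l^2$, while $I-B$ equals $l(l+1)/(n(n+1))$. Hence $\sum_m\theta_m^2\Pi_m\le(8r/n^2)(I-B)$. The Cauchy--Schwarz inequality now gives
\begin{align}
\vartheta_j+\ip{\hat g_j}{\chi_v}&\le\frac{4rR}n\|\hat g_j\|_{I-B}-\frac{\sigma_j}2\|\hat g_j\|_{I-B}^2\nonumber\\
&\le\frac{M_i}2\Bigl(\frac{4rR}n\Bigr)^2.\label{eq:fterm}
\end{align}

Taking $c=\chi_v$ in \eqref{eq:hterm} and adding \eqref{eq:fterm} proves \eqref{eq:gup}. For \eqref{eq:gW}, let $c$ minimize $\sum_iG_i\|\chi_i-c\|$. The minimum is at most $2RW/n$, since any $N$ points embed isometrically in $\R^N$. The minimizer can be taken in the convex hull of the $\chi_v$. Averaging \eqref{eq:fterm} accordingly, with $r\le D$, gives the second inequality of \eqref{eq:gW}.

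\emph{Comparison of $W$ and $W_1$.} Clearly $W_1\le W$, and we may assume $\sum_iG_i>0$. For any $\chi$ with $G$-weighted mean $\bar\chi$, the triangle inequality gives
\begin{equation}\label{eq:mean}
\sum_iG_i\|\chi_i-\bar\chi\|\le2\min_c\sum_iG_i\|\chi_i-c\|.
\end{equation}
Let $\chi$ attain $W$, and let $\zeta$ be a standard Gaussian vector. Let $\ell$ be the maximum of $|\ip{\zeta}{\chi_i-\chi_k}|$ over the edges. It is a maximum of at most $N^2$ centered Gaussian variables of variance at most one, so $\mathbb{E}\ell\le2\sqrt{\ln N}$. By \eqref{eq:mean}, $\sum_iG_i|\ip{\zeta}{\chi_i-\bar\chi}|\le2\ell W_1$. Taking expectations gives $\sqrt{2/\pi}\,W\le4\sqrt{\ln N}\,W_1$, and the claim follows.

\subsection{Proof of Proposition~\ref{prop:AMM}}\label{app:AMM}

For $\mathbf{x}=(x_i)_{i\in\V}$, let $\Phi(\mathbf{x})=\min_c\sum_iG_i\|x_i-c\|$. By the Cauchy--Schwarz inequality,
\[
\Phi(\mathbf{x})^2=\inf_{\pi,\theta}\sum_i\frac{G_i^2}{\pi_i}\Bigl\|x_i-\sum_k\theta_kx_k\Bigr\|^2,
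\]
where $\pi>0$ and $\theta$ range over probability vectors. So $\Phi^2$ is a concave, positively homogeneous function of the Gram matrix. Its maximum subject to $\|x_i-x_k\|^2\le1$ on the edges is $W^2$, and these constraints are strictly feasible. Lagrange duality and homogeneity give edge weights $\gamma_e\ge0$ such that
\[
\sum_e\gamma_e\le W^2,\qquad\Phi(\mathbf{x})\le\|\mathbf{x}\|_H\quad\text{for all }\mathbf{x}.
\]
Here $H=L\otimes I_d$, and $L$ is the Laplacian with weights $\gamma_e$. In particular, the null space of $H$ is the consensus subspace.

Let $\rho=1/(RW)$ and $A=\rho(2\operatorname{diag}(L)-L)\otimes I_d$, which is positive semidefinite. Starting from $\mathbf{x}^0=\mathbf{v}^0=0$, and with $h(\mathbf{x})=\sum_ih_i(x_i)$, run AMM \cite{WuLu}:
\begin{align*}
\mathbf{x}^{t+1}&=\arg\min_{\mathbf{x}}\ h(\mathbf{x})+\tfrac12\|\mathbf{x}-\mathbf{x}^t\|_A^2\\
&\qquad\qquad\quad+\tfrac\rho2\|\mathbf{x}\|_H^2+\ip{\mathbf{v}^t}{H^{1/2}\mathbf{x}},\\
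\mathbf{v}^{t+1}&=\mathbf{v}^t+\rho H^{1/2}\mathbf{x}^{t+1}.
\end{align*}
The matrix $A+\rho H$ is diagonal and positive definite. In the variable $H^{1/2}\mathbf{v}^t$, each iteration therefore takes one proximal step and one exchange with the neighbors.

Let $\mathbf{z}$ be the constant tuple with entries $z$, where $\|z\|\le R$. As in the proof of \cite[Lemma~2]{WuLu}, comparing $\mathbf{x}^{t+1}$ with $\mathbf{z}$ in the minimization gives
\begin{align*}
&h(\mathbf{x}^{t+1})-h(\mathbf{z})+\frac{\|\mathbf{v}^{t+1}\|^2-\|\mathbf{v}^t\|^2}{2\rho}\\
&\qquad\le\tfrac12\|\mathbf{x}^t-\mathbf{z}\|_A^2-\tfrac12\|\mathbf{x}^{t+1}-\mathbf{z}\|_A^2.
\end{align*}
Let $n=T-D$ and $\tilde{\mathbf{x}}=\frac1n\sum_{t=1}^n\mathbf{x}^t$. Then $\mathbf{v}^n=\rho nH^{1/2}\tilde{\mathbf{x}}$, and $\|\mathbf{z}\|_A^2\le4\rho W^2R^2$. Summing over $t$ yields
\[
h(\tilde{\mathbf{x}})-F(z)+\frac{\rho n}2\|\tilde{\mathbf{x}}\|_H^2\le\frac{2\rho W^2R^2}n.
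\]
In the last $D$ rounds, node $u$ collects the $G$-weighted mean $\hat x$ of the $\tilde x_i$ along a shortest-path tree. By \eqref{eq:mean}, $F(\hat x)\le h(\tilde{\mathbf{x}})+2\|\tilde{\mathbf{x}}\|_H$. Hence
\[
F(\hat x)-F(z)\le\frac{2\rho W^2R^2}n+\frac2{\rho n}=\frac{4RW}n.
\]
The second inequality of the proposition follows from Theorem~\ref{thm:graph}, because $(T+3D+1)/(T-D)\le8/3$ for $T\ge4D$.

\end{document}
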